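\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp worst-case convergence of the GMRES solver\\ for semi-implicit high-index saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case behavior, over all dimensions and right-hand sides, of full unpreconditioned GMRES on the linear systems of semi-implicit high-index saddle dynamics. Their matrices have the form $I-(I-2VV^\top)M$, where $V$ has $k$ orthonormal columns, and we assume that $M$ is symmetric. Under the step size condition $\|M\|\le q<1$, the known bound for the $m$th relative residual is $q^m$. We prove that this is the exact worst case if and only if $m\le 2k+1$. We also prove the bound $2(1+\sqrt2)^{2k}\rho^m$, where $\rho=q/(1+\sqrt{1-q^2})$, and show that both the rate and the constant are best possible for every $k$ and $q$. For $\kappa=(1+q)/(1-q)\ge3$ and $\ell\ge1$, the worst-case number of iterations needed to reach the tolerance $e^{-\ell}$ is $\min\{\kappa\ell,\sqrt{\kappa(k+\ell)\ell}\}$ up to absolute constants. Matching bounds are also obtained for larger steps, provided that the symmetric part of the matrix is positive definite. Finally, for $\|M\|\le q$ the best deterministic solver needs order $\min\{\kappa\ell,k+\sqrt\kappa\,\ell\}$ products with $M$, so that GMRES can be suboptimal by a factor of order $\kappa^{1/4}$.
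\end{abstract}

\section{Introduction}
High-index saddle dynamics (HiSD) \cite{YZZ} locates a saddle point of prescribed Morse index $k$ by reflecting the force in $k$ moving directions, and it underlies the construction of solution landscapes \cite{YinPRL}. Its numerical analysis now covers the Euler scheme \cite{Z3}, index-robust estimates on the sphere \cite{Z3b}, elliptic problems \cite{ZZZ} and preconditioning \cite{HSZZ}.

Luo, Zhang, Zhang, Zhang and Zheng \cite{Luo} analyzed a semi-implicit scheme for HiSD, whose nonsymmetric linear systems they solve by the generalized minimum residual (GMRES) method \cite{SS}. Each matrix is the identity minus the product of a reflection and a scaled Hessian or linear part $M$. If the step size is so small that $\|M\|\le q<1$, they bound the $m$th relative residual by $q^m$ \cite[Section 5]{Luo}. With $\kappa=(1+q)/(1-q)$, this gives $O(\kappa\ell)$ iterations for the tolerance $e^{-\ell}$. Without the reflection, and for symmetric $M$, Chebyshev polynomials give $O(\sqrt\kappa\,\ell)$. We ask how much of this gap can be closed when $k$ directions are reflected.

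The general theory of GMRES does not appear to settle this question. Bounds of Elman type \cite{BGT,Emb} do not involve $k$. At most $2k$ eigenvalues are nonreal \cite{BS}, but the matrix may be defective, whereas bounds based on eigenvalue locations, including the recent complexity results of \cite{CEMMU}, depend on the conditioning of the eigenvectors. The Arnoldi process for matrices with a skew-symmetric part of low rank was studied in \cite{BR}. The closest works treat outlying eigenvalues and low-rank or compact perturbations \cite{Nev1,CIKM,HN,Ble,CSE}. They lead one to expect the Chebyshev rate eventually, for each fixed operator. To our knowledge, they give neither the best constant that is uniform over the present class nor the order of the iteration count in $k$.

For symmetric $M$ with $\|M\|\le q$, we show that $q^m$ is the exact worst case for precisely the first $2k+1$ iterations, and that the Chebyshev rate holds with the best constant $2(1+\sqrt2)^{2k}$. This constant suggests a delay of order $k\sqrt\kappa$. The actual dependence on the index is weaker: for $\kappa\ge3$ and $\ell\ge1$, the worst-case iteration count has order $\min\{\kappa\ell,\sqrt{\kappa(k+\ell)\ell}\}$. Our lower bounds are realized by the scheme on quadratic energies. The main difficulty lies in the upper bounds, since the matrices need not be normal. We overcome it by encoding the residual in a bounded analytic function, built from a bordered determinant, to which the Schwarz lemma applies. The general idea of treating low-rank perturbations by function theory for the resolvent goes back to Nevanlinna \cite{Nev1,Nev2}.

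Section 2 describes the linear systems and collects auxiliary results, and Section 3 proves the key determinant estimate. Section 4 derives the sharp residual bounds. Section 5 determines the iteration counts, also for larger steps when the symmetric part is positive definite. Section 6 compares GMRES with the best deterministic solver, and Section 7 concludes.

\section{HiSD and semi-implicit systems}
For an energy $E$ on $\mathbb R^N$, put $F=-\nabla E$ and $J=-\nabla^2E$. With relaxation parameters $\beta,\gamma>0$, the index-$k$ HiSD is
\[
\frac{dx}{dt}=\beta\Big(I-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\qquad
\frac{dv_i}{dt}=\gamma\Big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)J(x)v_i,\quad 1\le i\le k.
\]
All norms are Euclidean or spectral norms.

\subsection{Semi-implicit systems}
Split $F(x)=\mathcal Lx+\mathcal N(x)$, and let $R_{i,n}=I-2\sum_{j\le i}v_{j,n}v_{j,n}^\top$. One step of size $\tau$ of the scheme in \cite{Luo} solves
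\begin{align}
(I-\tau\beta R_{k,n-1}\mathcal L)\,x_n&=x_{n-1}+\tau\beta R_{k,n-1}\mathcal N(x_{n-1}),\label{sx}\\
(I-\tau\gamma R_{i-1,n}J(x_n))\,\tilde v_{i,n}&=\big(1-\tau\gamma v_{i,n-1}^\top J(x_n)v_{i,n-1}\big)v_{i,n-1},\quad 1\le i\le k,\label{sv}
\end{align}
where $v_{i,n}$ is obtained by orthonormalizing $\tilde v_{i,n}$ against $v_{1,n},\dots,v_{i-1,n}$. These systems have the common form
\begin{equation}\label{sys}
Ax=b,\qquad A=I-RM,\qquad R=I-2VV^\top,\qquad V\in\mathbb R^{N\times k},\quad V^\top V=I,
\end{equation}
with $i-1$ in place of $k$ for (\ref{sv}). The parameters $q,\rho\in(0,1)$ and $\kappa>1$ are always related by
\[
\kappa=\frac{1+q}{1-q},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q=\frac{2\rho}{1+\rho^2}.
\]
We work under one of two assumptions, the first of which implies the second.

\medskip
\noindent\textbf{Assumption A:} $M$ is symmetric and $\|M\|\le q$. We then write $M=qS$ and $T=RS$, so that $A=I-qT$ and $\|T\|\le1$.

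\medskip
\noindent\textbf{Assumption B:} $M$ is symmetric, and $(A+A^\top)/2$ is positive definite with condition number at most $\kappa$.

\begin{remark}
The norm bound in Assumption A is the step size condition of \cite[Section 5]{Luo}. Symmetry is automatic in (\ref{sv}), and in (\ref{sx}) it means $\mathcal L=\mathcal L^\top$. Assumption B admits much larger steps. With $P=VV^\top$, the symmetric part of $A$ is $I-(I-P)M(I-P)+PMP$. Hence, if $\mathcal L$ is symmetric negative semidefinite and $\theta=\tau\beta\|V^\top\mathcal LV\|<1$, then (\ref{sx}) satisfies Assumption B with $\kappa=(1+\tau\beta\|\mathcal L\|)/(1-\theta)$.
\end{remark}

We consider full GMRES in exact arithmetic, without preconditioning and started from zero. For another initial guess, $b$ is replaced by the initial residual. The residual $r_m$ is the shortest vector in $b-A\mathcal K_m$, where $\mathcal K_m=\operatorname{span}\{b,\dots,A^{m-1}b\}$. If $\mathcal P_m$ denotes the real polynomials of degree at most $m$, then under Assumption A
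\begin{equation}\label{min}
\|r_m\|=\min\{\|p(T)b\|:\ p\in\mathcal P_m,\ p(1/q)=1\}.
\end{equation}
Define the worst-case residual
\[
\Phi_m(k,q)=\sup\|r_m\|/\|b\|,
\]
where the supremum is over all dimensions $N$ and all systems (\ref{sys}) satisfying Assumption A. Multiplying $p(z)$ by $qz$ gives $\Phi_{m+1}\le q\Phi_m$, and hence the bound $\Phi_m\le q^m$ of \cite{Luo}. We normalize $\|b\|=1$ throughout.

Two elementary facts will be used repeatedly. For symmetric $M$ we have $A-A^\top=2(VV^\top M-MVV^\top)$, so that
\begin{equation}\label{rank}
\operatorname{rank}(A-A^\top)\le2k.
\end{equation}
Moreover, $2x\le\ln\frac{1+x}{1-x}\le3x$ for $0\le x\le1/\sqrt3$, so that
\begin{equation}\label{logs}
\frac2\kappa\le\ln\frac1q\le\frac3\kappa,\qquad \frac2{\sqrt\kappa}\le\ln\frac1\rho\le\frac3{\sqrt\kappa}\qquad\text{for }\kappa\ge3.
\end{equation}

\subsection{Auxiliary estimates}
The first lemma supplies our examples. Its second part is the usual minimax argument for normal matrices, cf.\ \cite{GG}.

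\begin{lemma}\label{lem1}
Let $\mathcal E$ be the union of $[-1,1]$ and at most $k$ conjugate pairs of nonreal points on the unit circle.
\begin{itemize}
\item[(a)] Let $\mu$ be a finitely supported, conjugation-invariant probability measure on $\mathcal E$. Then some system satisfying Assumption A has $Rb=b$ and $\|p(T)b\|^2=\int|p|^2d\mu$ for all polynomials $p$. If $\mu$ is carried by the unit circle, we may also require $S^2=I$.
\item[(b)] If $|p(1/q)|\le\Lambda\max_{\mathcal E}|p|$ for all $p\in\mathcal P_m$, then some system as in (a) has $\|r_m\|\ge1/\Lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
We take a direct sum of blocks. A real atom $x$ of mass $w$ contributes the scalar block $R=1$, $S=x$, $b=\sqrt w$. A pair $e^{\pm\ii\theta}$ of total mass $w$ contributes
\[
R=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad b=\begin{pmatrix}\sqrt w\\0\end{pmatrix},
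\]
for which $RS$ is a rotation with eigenvalues $e^{\pm\ii\theta}$. We append scalar blocks $R=-1$, $S=1$, $b=0$ until $R$ has $k$ negative eigenvalues. This proves (a).

The integral $\int|p|^2d\mu$ is convex in $p$, and it is linear and continuous on the weak-$*$ compact set of probability measures on $\mathcal E$. By the minimax theorem, some $\mu$ satisfies $\int|p|^2d\mu\ge\Lambda^{-2}$ for all $p\in\mathcal P_m$ with $p(1/q)=1$. Only finitely many moments are involved, so Carath\'eodory's theorem makes $\mu$ finitely supported. As $|p(\bar z)|=|p(z)|$, we may symmetrize $\mu$ and apply (a).
\end{proof}

\begin{remark}\label{rem2}
These systems occur in the first time step for a quadratic energy. For (\ref{sx}), take $\tau\beta\mathcal L=qS$, $\mathcal N=0$, $x_0=b$ and the columns $v_j$ of $V$ as initial directions. They also occur as the last system (\ref{sv}) of the index-$(k+1)$ scheme. Indeed, take $\tau\gamma J=qS$ and let $v_{j,0}$ be the normalization of $(I-qS)v_j$ for $j\le k$. The $v_j$ lie in different blocks, so induction on $j$ gives $v_{j,1}=v_j$. In each $2\times2$ block, rotate the component of $b$ until it is orthogonal to $v_{j,0}$. This does not change $\|p(T)b\|$, and the resulting vector is an admissible choice of $v_{k+1,0}$.
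\end{remark}

For $\zeta$ in the open unit disk $\mathbb D$ we use the variables
\begin{equation}\label{vars}
s=\frac{1-\zeta}{1+\zeta},\qquad z=\frac{\zeta+\zeta^{-1}}2=\frac{1+s^2}{1-s^2}.
\end{equation}
The point $\zeta=\rho$ corresponds to $s=\kappa^{-1/2}$ and $z=1/q$. The next inequality is classical \cite{DS}, and we include its short proof.

\begin{lemma}\label{lem2}
If $m\ge1$, $p\in\mathcal P_m$ and $|p|\le1$ on $[-1,1]$, then $|\zeta^mp(z)|\le(1+|\zeta|^{2m})/2$ for $0<|\zeta|<1$.
\end{lemma}
\begin{proof}
Write $\zeta=e^{\ii\theta}$ and suppose that $|p(\cos\theta)|>\cosh(m\operatorname{Im}\theta)$. The ellipse $\{\cos(m\theta+\alpha):\alpha\in\mathbb R\}$ surrounds $0$ and has major semi-axis $\cosh(m\operatorname{Im}\theta)$. Thus $tp(\cos\theta)=\cos(m\theta+\alpha)$ for some $t\in(0,1)$ and some real $\alpha$. The trigonometric polynomial $\cos(m\phi+\alpha)-tp(\cos\phi)$ has degree at most $m$ and changes sign $2m$ times in a period. It therefore cannot vanish at the nonreal point $\theta$.
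\end{proof}

In particular, Lemmas \ref{lem1} and \ref{lem2} with $\mathcal E=[-1,1]$ give
\begin{equation}\label{cheb}
\Phi_m(k,q)\ge\rho^m,\qquad k\ge0.
\end{equation}
For the upper bounds we express the optimality of GMRES through a zero of high order.

\begin{lemma}\label{lem3}
Let $A$ be any nonsingular real matrix, suppose that $r_m\ne0$, and put $c=r_m/\|r_m\|$. Define
\begin{equation}\label{That}
\hat T=\frac{(1-q^2)A^{-1}-I}{q},\qquad f(w)=c^\top(I-w\hat T)^{-1}b.
\end{equation}
Then $f(0)=\|r_m\|$, the matrix $I+q\hat T$ is invertible, and $f$ vanishes to order at least $m$ at $w=-q$. Under Assumption A, the matrix $R\hat T$ is symmetric and $\|\hat T\|\le1$.
\end{lemma}
\begin{proof}
The minimality of $r_m$ gives
\begin{equation}\label{orth}
c\perp A\mathcal K_m,\qquad c^\top b=\|r_m\|.
\end{equation}
With $T=(I-A)/q$ we have $\hat T=(T-qI)A^{-1}$ and $I-w\hat T=[(1+qw)I-(q+w)T]A^{-1}$. Hence, near $w=-q$,
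\[
f(w)=\sum_{j\ge0}\frac{(q+w)^j}{(1+qw)^{j+1}}\,c^\top AT^jb,
\]
and the terms with $j<m$ vanish by (\ref{orth}). Under Assumption A, the matrix $RA$ is symmetric, and so is $RA^{-1}=R(RA)^{-1}R$. The norm bound follows from $\|Au\|^2-\|(T-qI)u\|^2=(1-q^2)(\|u\|^2-\|Tu\|^2)\ge0$.
\end{proof}

\section{Estimate of a bordered determinant}
For a real symmetric matrix $\hat S$ with $\|\hat S\|\le1$, set
\begin{equation}\label{Z}
Z(\zeta)=\frac{(1+\zeta^2)I-2\zeta\hat S}{1-\zeta^2}=s\,\frac{I+\hat S}2+\frac1s\,\frac{I-\hat S}2.
\end{equation}
Then $Z(0)=I$. Since $\re s>0$, the Hermitian part of $Z$ is positive definite on $\mathbb D$. The following estimate controls a low-rank perturbation of $Z$ without reference to eigenvectors.

\begin{theorem}\label{thmkey}
Let $V\in\mathbb R^{N\times r}$ have orthonormal columns, let $b,c$ be real unit vectors, and let $\Gamma$ be an analytic $r\times r$ matrix function on $\mathbb D$. Suppose that there are constants $t,C>0$ and an analytic function $a$ with $a(0)=1$ such that
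\begin{equation}\label{hyp}
|a|\,\big(\|tI-\Gamma\|+\|tI+\Gamma\|\big)\le2tC\quad\text{on }\mathbb D.
\end{equation}
If $\Delta=c^\top\operatorname{adj}(Z-V\Gamma V^\top)\,b$ vanishes to order at least $m$ at $\zeta_0\in\mathbb D$, then
\[
|\Delta(0)|\le2\big((1+t)C\big)^r|\zeta_0|^m.
\]
\end{theorem}
\begin{proof}
Put $X=\sqrt t\,V$, $U=(X,b,c)$ and $W=Z+UU^\top$. The Hermitian part of $W$ is positive definite, so $W$ is invertible on $\mathbb D$. The matrix $\Omega=I-2U^\top W^{-1}U$ is a contraction. Indeed, for $\xi\in\mathbb C^{r+2}$ and $u=W^{-1}U\xi$,
\[
\|\Omega\xi\|^2=\|\xi\|^2-4\re(u^*Wu)+4\|U^\top u\|^2=\|\xi\|^2-4\re(u^*Zu)\le\|\xi\|^2.
\]
We partition $\Omega=(\Omega_{ij})_{i,j=1}^3$ according to the three blocks of $U$.

Let $\Psi=I+\Gamma/t$, so that $W-X\Psi X^\top=Z-V\Gamma V^\top+bb^\top+cc^\top$. In a determinant bordered by $b$ and $c^\top$, adding $bb^\top+cc^\top$ to the leading block amounts to column and row operations. Therefore
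\[
-\Delta=\det\begin{pmatrix}W-X\Psi X^\top&b\\c^\top&0\end{pmatrix}
=\det\begin{pmatrix}W&X&b\\ \Psi X^\top&I&0\\c^\top&0&0\end{pmatrix}=\det W\,\det Y,
\]
where $Y$ is the Schur complement of $W$. Using $U^\top W^{-1}U=(I-\Omega)/2$, we find
\[
Y=\frac12\begin{pmatrix}I-\Gamma/t+\Psi\Omega_{11}&\Psi\Omega_{12}\\ \Omega_{31}&\Omega_{32}\end{pmatrix}.
\]
Each of the first $r$ rows of $Y$ has norm at most $(\|tI-\Gamma\|+\|tI+\Gamma\|)/(2t)$, and the last row has norm at most $1/2$. Hadamard's inequality and (\ref{hyp}) show that the analytic function $a^r\Delta/\det W$ is bounded by $C^r/2$ on $\mathbb D$. It vanishes to order at least $m$ at $\zeta_0$, so the Schwarz lemma gives
\[
|\Delta(0)|\le\tfrac12C^r|\zeta_0|^m\det W(0).
\]
Finally, $\det W(0)=\det(I+U^\top U)$ is at most the product of the diagonal entries of this positive definite matrix, which equals $4(1+t)^r$.
\end{proof}

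\section{Sharp residual estimates}
We first find the exact range in which the bound of \cite{Luo} cannot be improved.

\begin{theorem}\label{thmexact}
Let $k\ge0$ and $0<q<1$. Then $\Phi_m(k,q)=q^m$ for $m\le2k+1$, and a single system attains all these values. For $m\ge2k+2$ we have $\Phi_m(k,q)<q^m$.
\end{theorem}
\begin{proof}
We use a Szeg\H o quadrature rule \cite{JNT} for the Poisson kernel. Let $n=2k+1$ and consider the Blaschke product
\[
B(z)=z\,\frac{q+z^n}{1+qz^n}=qz+O(z^{n+1}).
\]
The Herglotz representation
\[
\frac{1+B(z)}{1-B(z)}=\int\frac{\lambda+z}{\lambda-z}\,d\mu(\lambda)
\]
defines a conjugation-invariant probability measure on the $2k+2$ points of the unit circle where $B=1$. Two of these points are $\pm1$, so Lemma \ref{lem1}(a) applies. Comparing Taylor coefficients gives $\int\lambda^jd\mu=q^{|j|}$ for $|j|\le n$. For $0\le j<m\le n$ it follows that
\[
(T^mb)^\top(I-qT)T^jb=q^{m-j}-q\cdot q^{m-j-1}=0.
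\]
Thus $q^mT^mb$ belongs to $b-A\mathcal K_m$ and is orthogonal to $A\mathcal K_m$. It is therefore the GMRES residual, and its norm is $q^m$.

For the strict inequality it suffices to treat $m=2k+2$. We first note that the supremum $\Phi_m$ is attained. The space $\mathcal K_{m+1}+\operatorname{range}V$ is invariant under $R$ and contains $ST^jb=RT^{j+1}b$ for $j<m$. Compressing $S$ to this space does not change (\ref{min}), so we may assume $N\le m+k+1$. The data then range over a compact set, on which (\ref{min}) is upper semicontinuous.

Suppose that some system has $\|r_m\|=q^m$. Then $r_m=q^mT^mb$ and $\|T^jb\|=1$ for $j\le m$. As $T$ is a contraction, $T^\top T\,T^jb=T^jb$ for $j<m$. Hence $(T^ib)^\top T^jb$ depends only on $|i-j|$ for $0\le i,j\le m$, and (\ref{orth}) forces it to equal $q^{|i-j|}$. The skew-symmetric matrix
\[
\Big(\frac{(T^ib)^\top(T^\top-T)T^jb}{q^{-1}-q}\Big)_{0\le i,j<m}
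\]
thus has the entries $q^{j-i}$ for $i<j$. Subtracting $q$ times the second row from the first, and likewise for the columns, leaves a single nonzero entry $\pm q$ in the first row and in the first column. By induction the determinant is $q^m\ne0$. So $T-T^\top$ has rank at least $2k+2$, contrary to (\ref{rank}).
\end{proof}

We next determine the behavior for large $m$.

\begin{theorem}\label{thmconst}
Let $k\ge0$ and $0<q<1$. Then
\[
\Phi_m(k,q)\le2(1+\sqrt2)^{2k}\rho^m\quad\text{for all }m\ge0,\qquad\text{and}\qquad
\lim_{m\to\infty}\frac{\Phi_m(k,q)}{\rho^m}=2(1+\sqrt2)^{2k}.
\]
\end{theorem}
\begin{proof}
Assume $r_m\ne0$, take $c$, $\hat T$ and $f$ from Lemma \ref{lem3}, and use $\hat S=R\hat T$ in (\ref{Z}). Put
\begin{equation}\label{yw}
y=\frac{1+\zeta^2}{1-\zeta^2},\qquad w=\frac{2\zeta}{1+\zeta^2}.
\end{equation}
Then $Z-2yVV^\top=yR(I-w\hat T)$. Near $\zeta=0$ and $\zeta=-\rho$ we obtain
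\[
\Delta:=c^\top\operatorname{adj}(Z-2yVV^\top)Rb=\det(Z-2yVV^\top)\,\frac{f(w)}y.
\]
Hence $|\Delta(0)|=\|r_m\|$. Since $w(-\rho)=-q$, the function $\Delta$ vanishes to order at least $m$ at $-\rho$. We apply Theorem \ref{thmkey}, with $Rb$ in place of $b$, to
\[
\Gamma=2yI,\qquad t=\sqrt2,\qquad a=\frac{1+\sqrt2}{1+\sqrt2\,y}.
\]
As $\re y>0$, we have $|1-\sqrt2y|\le|1+\sqrt2y|$, so (\ref{hyp}) holds with $C=1+\sqrt2$. This proves the upper bound.

For the limit, choose distinct numbers $\sigma_1,\dots,\sigma_k>0$. Let $s_1,\dots,s_{2k}$ be the points $\sigma_je^{\pm\ii\pi/4}$, and let $\zeta_j$ and $z_j$ correspond to $s_j$ through (\ref{vars}). Since $s_j^2$ is imaginary, the $z_j$ form $k$ conjugate pairs on the unit circle. Let $p_m$ maximize $|p(1/q)|$ among the $p\in\mathcal P_m$ bounded by $1$ on $[-1,1]\cup\{z_j\}$, and consider the polynomials $g_m(\zeta)=\zeta^mp_m(z)$. Lemmas \ref{lem1} and \ref{lem2} give
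\[
\frac{\Phi_m}{\rho^m}\ge\frac1{|g_m(\rho)|},\qquad |g_m(\zeta)|\le\frac{1+|\zeta|^{2m}}2,\qquad |g_m(\zeta_j)|\le|\zeta_j|^m.
\]
The $g_m$ form a normal family on $\mathbb D$. Every limit function is bounded by $1/2$ and vanishes at all $\zeta_j$. By the Schwarz lemma,
\[
\limsup_{m\to\infty}|g_m(\rho)|\le\frac12\prod_{j=1}^{2k}\Big|\frac{\rho-\zeta_j}{1-\rho\bar\zeta_j}\Big|=\frac12\prod_{j=1}^{2k}\Big|\frac{\kappa^{-1/2}-s_j}{\kappa^{-1/2}+s_j}\Big|.
\]
When all $\sigma_j$ tend to $\kappa^{-1/2}$, each factor tends to $\tan(\pi/8)=(1+\sqrt2)^{-1}$. Hence $\liminf_m\Phi_m/\rho^m\ge2(1+\sqrt2)^{2k}$.
\end{proof}

\section{Iteration counts of GMRES solver}
The bound in Theorem \ref{thmconst} exceeds $1$ until $m$ has order $k\sqrt\kappa$. We now treat the range between $k$ and $k\sqrt\kappa$. By (\ref{rank}), the following upper bound applies under Assumption B.

\begin{theorem}\label{thmup}
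Let $k\ge1$ and $\kappa\ge3$. Let $A$ be any real matrix with $\operatorname{rank}(A-A^\top)\le2k$ whose symmetric part $H$ is positive definite with condition number at most $\kappa$. Then
\[
\|r_m\|\le4\exp\Big(-\min\Big\{\frac{m^2}{26\kappa k},\ \frac m{\sqrt\kappa}\Big\}\Big),\qquad m\ge12k.
\]
\end{theorem}
\begin{proof}
We may assume $r_m\ne0$, and we note that scaling $A$ does not change $r_m$. We first prove
\begin{equation}\label{crude}
\|r_m\|\le2\exp(6k-2m/\sqrt\kappa).
\end{equation}
Scale $A$ so that the spectrum of $H$ lies in $[1-q,1+q]$. Then $\hat S=((1-q^2)H^{-1}-I)/q$ is a symmetric contraction. The matrix $K=H^{-1/2}(A-H)H^{-1/2}$ is skew-symmetric, and (\ref{That}) gives
\[
D:=\hat T-\hat S=-\frac{1-q^2}q\,H^{-1/2}K(I+K)^{-1}H^{-1/2}.
\]
Since $q\ge1/2$, we have $\|D\|\le(1+q)/q\le3$. Both $D$ and $D^\top$ have the range $H^{-1/2}\operatorname{range}K$, of dimension $r\le2k$. Let the columns of $\hat V$ be an orthonormal basis of this range. In the notation (\ref{yw}),
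\[
y(I-w\hat T)=Z-\hat V\Gamma\hat V^\top,\qquad\Gamma=\frac{2\zeta}{1-\zeta^2}\,\hat V^\top D\hat V.
\]
Condition (\ref{hyp}) holds with $t=1$, $a=1-\zeta^2$ and $C=8$. As in the preceding proof, Lemma \ref{lem3} and Theorem \ref{thmkey} yield $\|r_m\|\le2\cdot16^{2k}\rho^m$. Now (\ref{crude}) follows from $16^2<e^6$ and (\ref{logs}).

Let $\kappa_1=(m/(6k))^2\ge4$. If $\kappa_1\ge\kappa$, then (\ref{crude}) gives $\|r_m\|\le2e^{-m/\sqrt\kappa}$ and we are done. If $\kappa_1<\kappa$, we apply (\ref{crude}) to shifts of $A$, which are better conditioned and have the same Krylov spaces. Rescale $A$ so that the spectrum of $H$ lies in $[1,\kappa]$, and define $\lambda_1>0$ by $(\kappa+\lambda_1)/(1+\lambda_1)=\kappa_1$. Then
\begin{equation}\label{lam}
1+2\lambda_1\le\frac{2(\kappa-1)}{\kappa_1-1}\le\frac{8\kappa}{3\kappa_1}=\frac{96\kappa k^2}{m^2}.
\end{equation}
With $c=r_m/\|r_m\|$, consider the analytic function
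\[
\Theta(\lambda)=\frac{c^\top A(A+\lambda I)^{-1}b}{4(1+\lambda)},\qquad\re\lambda\ge-\frac12,
\]
for which $\Theta(0)=\|r_m\|/4$. In this half-plane we have $|1+\lambda|\ge\max\{1/2,|\lambda|\}$, so that
\begin{equation}\label{res}
\|A(A+\lambda I)^{-1}\|\le1+\frac{|\lambda|}{1+\re\lambda}\le4|1+\lambda|.
\end{equation}
Thus $|\Theta|\le1$.

For real $\lambda\ge\lambda_1$, the estimate (\ref{crude}) applies to $A+\lambda I$ with $\kappa_1$ in place of $\kappa$. It gives $b=(A+\lambda I)x+r'$ with $x\in\mathcal K_m$ and $\|r'\|\le2e^{-6k}$. Since $c^\top Ax=0$, the first inequality in (\ref{res}) yields $|\Theta(\lambda)|\le e^{-6k}$.

On the half-plane slit along $[\lambda_1,\infty)$, the function
\[
h(\lambda)=\frac2\pi\re\arcsin\frac{1+2\lambda}{1+2\lambda_1}
\]
is bounded and harmonic. Its boundary values are $0$ on the line $\re\lambda=-1/2$ and $1$ on the slit. The subharmonic function $\ln|\Theta|+6kh$ is bounded above and is nonpositive at all finite boundary points, so it is nonpositive throughout by the Phragm\'en--Lindel\"of principle. At $\lambda=0$, (\ref{lam}) gives
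\[
\ln\frac{\|r_m\|}4\le-\frac{12k}{\pi(1+2\lambda_1)}\le-\frac{m^2}{8\pi\kappa k}\le-\frac{m^2}{26\kappa k}.\qedhere
\]
\end{proof}

The exponent $m^2/(\kappa k)$ is of the right order already under Assumption A. The example places $2k$ eigenvalues on a short arc of the unit circle through $1$, and it uses the eigenvalues in $[-1,1]$ to limit the growth of polynomials near this arc. A similar exponent governs polynomials bounded at equispaced points \cite{CR}.

\begin{theorem}\label{thmlow}
For $k\ge1$, $\kappa\ge3$ and $m\ge2k$,
\[
\Phi_m(k,q)\ge\exp\Big(-\frac{16m^2}{\kappa k}\Big).
\]
\end{theorem}
\begin{proof}
Put $\eta=1/\kappa$, $d=k^2/(2m^2)$ and $\nu=\eta/d$. If $\nu>1$, then $3m/\sqrt\kappa\le3\sqrt2\,m^2/(\kappa k)$, and the claim follows from (\ref{cheb}) and (\ref{logs}). We therefore assume $\nu\le1$.

Let $n=2k$, let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, and let $x_1,\dots,x_n$ be its zeros. The map $z=(1+u)/(1-u)$ sends the points $u_j=\ii dx_j$ to $k$ conjugate pairs on the unit circle. Let $p\in\mathcal P_m$ be bounded by $1$ at these points and on $[-1,1]$, and set
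\[
g(u)=p\Big(\frac{1+u}{1-u}\Big),\qquad\varphi(u)=\mathcal T_n\Big(\frac u{\ii d}\Big).
\]
Then $g(\eta)=p(1/q)$, $|g(-\eta)|=|p(q)|\le1$ and $|g(u_j)|\le1$.

On the circle $|u|=2d$ we have $\sqrt{|u|}=k/m\le1/2$. Lemma \ref{lem2} with $u=s^2$, and the inequality $(1+x)/(1-x)\le9^x$ on $[0,1/2]$, give
\[
|g(u)|\le\Big(\frac{1+k/m}{1-k/m}\Big)^m\le9^k.
\]
Pairing the zeros $\pm x_j$ gives $|\varphi(u)|\ge2^{n-1}3^k=12^k/2$ on this circle, and also $|u^2-\eta^2|\ge3d^2$ there. Consequently
\[
\Big|\frac1{2\pi\ii}\oint_{|u|=2d}\frac{g(u)\,du}{\varphi(u)(u^2-\eta^2)}\Big|\le\frac{2d\cdot2(3/4)^k}{3d^2}\le\frac1d.
\]
As $\varphi$ is even, the residues at $\pm\eta$ sum to $(g(\eta)-g(-\eta))/(2\eta\varphi(\eta))$. At the other poles, $|\varphi'(u_j)|\ge n/d$ and $|u_j^2-\eta^2|=d^2(x_j^2+\nu^2)$. The residue theorem therefore gives
\[
|g(\eta)|\le1+2|\varphi(\eta)|\Big(\nu+\frac1n\sum_{j=1}^n\frac\nu{x_j^2+\nu^2}\Big).
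\]
Now $|\varphi(\eta)|=|\mathcal T_n(\ii\nu)|=\cosh(n\operatorname{arsinh}\nu)\le e^{n\nu}$. Logarithmic differentiation of $|\mathcal T_n(\ii\nu)|$ with respect to $\nu$ shows that
\[
\sum_{j=1}^n\frac\nu{x_j^2+\nu^2}=\frac{n\tanh(n\operatorname{arsinh}\nu)}{\sqrt{1+\nu^2}}\le n^2\nu.
\]
Since $n\ge2$, we obtain $|p(1/q)|\le1+3n\nu e^{n\nu}\le e^{4n\nu}$. Here $n\nu=4m^2/(\kappa k)$, and Lemma \ref{lem1}(b) gives the result.
\end{proof}

Let $m_A$ and $m_B$ be the least numbers of iterations that guarantee $\|r_m\|\le e^{-\ell}$ for all systems (\ref{sys}), in all dimensions, under Assumption A and Assumption B, respectively.

\begin{theorem}\label{thmcount}
Let $k\ge1$, $\kappa\ge3$, $\ell\ge1$ and $\omega=\sqrt{\kappa(k+\ell)\ell}$. Then
\[
\tfrac15\min\{\kappa\ell,\omega\}\le m_A\le12\min\{\kappa\ell,\omega\},\qquad
\tfrac15\max\{k,\omega\}\le m_B\le12\max\{k,\omega\}.
\]
\end{theorem}
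\begin{proof}
If $m\ge\max\{12k,8\omega\}$, the minimum in Theorem \ref{thmup} is at least $64\ell/26\ge\ell+\ln4$. Hence $m_A\le m_B\le12\max\{k,\omega\}$. Also $m_A\le\lceil\kappa\ell/2\rceil\le\kappa\ell$ by (\ref{logs}). If $\omega<\kappa\ell$, then $k<\kappa\ell$ and thus $k\le\omega$. This proves the upper bounds.

Suppose that $\Phi_m\le e^{-\ell}$. If $m\le2k$, then Theorem \ref{thmexact} and (\ref{logs}) give $m\ge\kappa\ell/3$. If $m>2k$, then Theorem \ref{thmlow} gives $\kappa k\ell\le16m^2$ and (\ref{cheb}) gives $\kappa\ell^2\le9m^2$, so that $m\ge\omega/5$. This proves the lower bound for $m_A$. The lower bound for $m_B$ follows as well once we show that $m_B>2k$.

For this purpose let $\sigma>0$, and take the direct sum of the scalar block $A=R=1$ and the blocks
\[
A=\begin{pmatrix}1&j\sigma\\-j\sigma&1\end{pmatrix},\qquad R=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad1\le j\le k.
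\]
Then $M=R(I-A)$ is symmetric and $A+A^\top=2I$. The matrix $A$ is normal with eigenvalues $1+\ii j\sigma$, $|j|\le k$. Let $l_j$ be the Lagrange polynomials of these nodes, let $\Lambda=\sum_j|l_j(0)|$, and choose a real vector $b$ with spectral weights $|l_j(0)|/\Lambda$. Interpolation and the Cauchy--Schwarz inequality give $|p(0)|\le\Lambda\|p(A)b\|$ for $p\in\mathcal P_{2k}$, so that $\|r_{2k}\|\ge1/\Lambda$. As $\sigma\to\infty$ we have $l_j(0)\to\delta_{j,0}$ and $\Lambda\to1$. Hence $m_B>2k$.
\end{proof}

\section{Comparison between GMRES and optimal solvers}
In the scheme the matrix $V$ is known, and the expensive operation is the product with $M$. Consider deterministic algorithms that are given $V$, $b$ and $q$ and may multiply adaptively chosen vectors by $M$. Let $m_*$ be the least number of products with which such an algorithm guarantees $\|b-Ax\|\le e^{-\ell}$ under Assumption A in all dimensions.

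The lower bound below adapts the resisting oracle method of Nemirovsky \cite{Nem} so that it respects the known reflection. Lower bounds for randomized algorithms on general and on positive definite systems are given in \cite{DEM}.

\begin{theorem}\label{thmopt}
For $k\ge1$, $\kappa\ge3$ and $\ell\ge1$,
\[
\tfrac18\min\{\kappa\ell,\ k+\sqrt\kappa\,\ell\}\le m_*\le\min\{\kappa\ell,\ k+3\sqrt\kappa\,\ell\}.
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} GMRES gives $m_*\le\kappa\ell$. For the other bound we compute $MV$ with $k$ products and use block elimination. With respect to $(\operatorname{range}V)^\perp\oplus\operatorname{range}V$, write
\[
M=\begin{pmatrix}M_1&B\\B^\top&M_2\end{pmatrix},\qquad A=\begin{pmatrix}I-M_1&-B\\B^\top&D\end{pmatrix},\qquad D=I+M_2\succeq(1-q)I.
\]
The blocks $B$ and $D$ are now known. If $x_2=D^{-1}(b_2-B^\top x_1)$, the residual of (\ref{sys}) has the same norm as that of
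\[
\Sigma x_1=g,\qquad\Sigma=I-M_1+BD^{-1}B^\top,\qquad g=b_1+BD^{-1}b_2.
\]
A product with $\Sigma$ costs one product with $M$. The symmetric matrix $\Sigma^{-1}$ is the leading block of $A^{-1}=(I+q\hat T)/(1-q^2)$. By Lemma \ref{lem3}, the spectrum of $\Sigma$ thus lies in $[1-q,1+q]$. Since $\Sigma\succeq BD^{-1}B^\top$, we also have $\|\Sigma^{-1/2}BD^{-1/2}\|\le1$, whence
\[
\|\Sigma^{-1/2}g\|\le\frac{\|b_1\|+\|b_2\|}{\sqrt{1-q}}\le\sqrt{\frac2{1-q}}.
\]

Put $\alpha=\ln(1/\rho)$, so that $\cosh\alpha=1/q$, and let $n=\lceil\sqrt\kappa/2\rceil\ge1/\alpha$. For $\lambda=1-q\cos\theta$ define
\[
p(\lambda)=\frac{\sin((n+\frac12)\theta)}{\sin(\theta/2)}\cdot\frac{\sinh(\alpha/2)}{\sinh((n+\frac12)\alpha)}.
\]
The first factor equals $1+2\sum_{j=1}^n\cos j\theta$. Hence $p\in\mathcal P_n$, $p(0)=1$, and $|p|\le1$ on $[1-q,1+q]$. On this interval,
\[
\frac{\lambda p(\lambda)^2}{1-q}=\Big(1+\frac{\sin^2(\theta/2)}{\sinh^2(\alpha/2)}\Big)p(\lambda)^2\le1+\frac1{\sinh^2 1}\le2,
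\]
so that $\|p(\Sigma)g\|\le2$. We multiply $p$ by the Chebyshev residual polynomial of degree $n'=\lceil\frac12\sqrt\kappa(\ell+\ln4)\rceil$ for the same interval. It follows that the minimal residual method for $\Sigma x_1=g$ reaches a residual of norm at most $4\rho^{n'}\le e^{-\ell}$ within $n+n'\le3\sqrt\kappa\,\ell$ steps.

\emph{Lower bound.} Consider a model system $(R_0,S_0,b_0)$ satisfying Assumption A, with $R_0b_0=b_0$ and with $k_0$ reflected directions. Suppose that it has $R_0$-invariant subspaces
\[
\operatorname{span}\{b_0\}=\mathcal F_0\subset\mathcal F_1\subset\cdots,\qquad S_0\mathcal F_j\subset\mathcal F_{j+1},
\]
and that either $k_0=0$ or $k\ge k_0+m+1$. We claim that every algorithm using $m$ products has, on some input, a residual of norm at least
\begin{equation}\label{model}
\min_{x\in\mathcal F_m}\|b_0-(I-qT_0)x\|,\qquad T_0=R_0S_0.
\end{equation}

Fix a large $N$, a matrix $V$ and a unit vector $b$ with $V^\top b=0$. Denote the queries by $u_0,\dots,u_{m-1}$ and the output by $u_m$. We build an isometry $U$ from the model space into $\mathbb R^N$ with $RU=UR_0$, starting from $Ub_0=b$. When $u_j$ is announced, $U$ is already defined on $\mathcal F_j$. We extend it to $\mathcal F_{j+1}$, or to the whole model space if $j=m$. In doing so, we map an orthonormal basis of $R_0$-eigenvectors in the part orthogonal to $\mathcal F_j$ into the corresponding eigenspaces of $R$, orthogonally to $u_0,\dots,u_j$ and to all earlier images. The assumptions on $k$ and $N$ leave enough room for this.

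By construction, $U^\top u_j$ lies in $\mathcal F_j$ and does not depend on later choices. We can therefore answer $qUS_0U^\top u_j$, and all answers agree with the final matrix $M=qUS_0U^\top$. Since $U^\top(b-Au_m)=b_0-(I-qT_0)U^\top u_m$, the claim follows.

We use two models. The first is the example behind (\ref{cheb}) with $k_0=0$ and degree $m+1$, together with $\mathcal F_j=\operatorname{span}\{S_0^ib_0:0\le i\le j\}$. For this model, (\ref{model}) is at least $\rho^{m+1}$.

If $k\ge2m+1$, we may also use the example of Theorem \ref{thmexact} with $k_0=m$. Here $S_0^2=I$, so $T_0$ is orthogonal, $R_0T_0^ib_0=T_0^{-i}b_0$ and $S_0T_0^ib_0=T_0^{-i-1}b_0$. Thus the spaces $\mathcal F_j=\operatorname{span}\{T_0^ib_0:|i|\le j\}$ are admissible. Every residual in (\ref{model}) has the form $T_0^{-m}p(T_0)b_0$ with $p\in\mathcal P_{2m+1}$ and $p(1/q)=q^{-m}$. By Theorem \ref{thmexact}, its norm is at least $q^{-m}q^{2m+1}=q^{m+1}$.

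Now let $m=m_*$. The second model excludes $m=0$, because $q\ge1/2>e^{-\ell}$. The first model and (\ref{logs}) give $\sqrt\kappa\,\ell\le3(m+1)\le6m$. If $k\le2m$, then $k+\sqrt\kappa\,\ell\le8m$. Otherwise the second model gives $\kappa\ell\le6m$.
\end{proof}

\begin{remark}
For $k=\lceil\sqrt\kappa\,\ell\rceil$, Theorems \ref{thmcount} and \ref{thmopt} show that $m_A/m_*$ has order $\kappa^{1/4}$. Elimination is particularly cheap for (\ref{sv}), where each product $J(x_n)v_{j,n}$ can be reused for all $i>j$. Under Assumption A, all $k$ directional systems of one time step are thus solved to relative residual $e^{-\ell}$ with at most $k(1+3\sqrt\kappa\,\ell)$ Hessian-vector products.
\end{remark}

\section{Concluding remarks}
For a symmetric linear part and under the step size condition of \cite{Luo}, we have determined how far the GMRES estimate of that paper can be improved. No improvement is possible during the first $2k+1$ iterations. The Chebyshev rate holds with the best constant $2(1+\sqrt2)^{2k}$, and for $\kappa\ge3$ and $1\le\ell\le k\le\kappa\ell$ the worst-case iteration count grows like the square root of the index. Eliminating the reflected directions makes the cost of the index additive. The better of this method and GMRES is optimal among deterministic solvers, up to an absolute factor.

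Our lower bounds concern a single linear system in the worst case. By Remark \ref{rem2}, the GMRES examples under Assumption A occur in the scheme itself, but we do not claim that they persist along a trajectory or arise for a particular model such as the Allen--Cahn equation. The exact value of $\Phi_m(k,q)$ for $k\ge1$ and $m>2k+1$, and the extension of Theorem \ref{thmopt} to randomized solvers, are not determined here.

\end{document}
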